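# A regular fiducial distribution common to all linear orderings of the parameter exists only in location and location-scale models

Claude

*Autonomous unpublished manuscript*

## Abstract

A step-by-step fiducial distribution requires an ordering of the parameter components, and in general it depends on that ordering. We determine when it does not. Consider $d\ge 2$ parameters ranging over an open convex set and a $d$-dimensional statistic with positive density, possibly conditional on an ancillary. Let an ordering be any ordered basis of linear functions of the parameter. We assume analyticity in the parameter and two conditions of continuity and integrability. If one fiducial distribution arises from every ordering, we prove that a transformation of the data makes the model a location model, or a location-scale model with a single scale. The converse holds under a smoothness condition. No prior, group or exponential structure is assumed, and the sample size is fixed. The common distribution is necessarily the posterior for the flat prior or for the prior $1/\sigma$, which gives a multiparameter counterpart of Lindley's theorem. Among continuous natural exponential families only three types remain, whatever the parameterization. The Behrens–Fisher, normal covariance and two-parameter gamma models have no regular distribution of this kind in any parameterization with convex range.

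## 1 Introduction

For a real parameter the fiducial argument of Fisher (1930) has an unambiguous outcome, obtained by reading the distribution function of a sufficient statistic as a function of the parameter. Lindley (1958) showed that this outcome is a Bayesian posterior exactly when the model can be transformed into a location model. Among continuous natural exponential families (NEFs), only the normal and the gamma pass this test.

With several parameters the outcome is ambiguous. Tukey (1957) reports that Fisher urged in 1946 that the question of uniqueness be settled, and he shows that sufficient, smoothly invertible pivots do not guarantee it. Mauldon (1955) had found that the fiducial distribution of a covariance matrix changes when the variables are listed in another order. Further examples are due to Brillinger (1962) and Dempster (1963); see Dawid (2020) for a review. Fisher (1973, Ch. VI) built joint distributions one component at a time, which leaves the order of the components to be chosen.

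Veronese & Melilli (2016), henceforth V&M, made this construction into a general procedure. They tie the ordering to the inferential importance of the components, as is done for reference priors. They also observe that the ordering is sometimes irrelevant, and then speak of an *overall* fiducial distribution, by analogy with the overall priors of Berger et al. (2015). One example is a pair of normal means, where one may start from either mean or from their difference. Another is the location-scale model. In both, the overall distribution is the reference posterior. This raises two questions. Which models have such a distribution? Is its agreement with Bayesian inference an accident?

The general results known to us go in one direction. In a group model, the fiducial distribution defined by the group is the posterior for the right Haar prior (Fraser, 1961). Taraldsen & Lindqvist (2015) give a wider sufficient condition for a fiducial distribution to be a posterior. These results do not say what independence of the ordering implies about a model, and Mauldon's example shows that a group is not enough.

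We answer both questions for regular continuous models, when orderings may be formed from any linear combinations of the components. Only location and location-scale models are possible. Lindley had to assume that the fiducial distribution is a posterior. In dimension two or more this assumption is unnecessary: agreement of the fiducial argument with itself produces both the group and the prior.

The main work is in dimension two. Independence of the ordering imposes a linear relation along every line of the parameter space. Outside a degenerate case, the relation forces the derivatives of the fiducial quantiles with respect to the data to be rational functions of the line. This idea is borrowed from the study of maps taking lines to plane curves; see Petrushchenko & Timorin (2014). Positivity of the sampling density and the limits of the pivots then exclude all poles.

Section 2 gives the definitions, and Section 3 states the main theorem and the two propositions behind it. Section 4 draws the consequences for objective Bayesian inference and for NEFs. Section 5 contains examples and Section 6 some remarks. Auxiliary results are in Appendix A1, and the proofs of the results in the text are in Appendix A2.

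## 2 Preliminary results

Let $\Theta\subseteq\mathbb R^d$ be open and convex. Let $X$ take values in an open set $\mathcal X\subseteq\mathbb R^d$, with smooth positive density $p(x,\theta)$. As in V&M, $X$ is either a sufficient statistic or a statistic considered conditionally on an ancillary. An *ordering* is an invertible matrix $A$. It lists the components of $\phi=A\theta$ by decreasing importance.

**Definition 1.** A *step-by-step pivot* for $A$ is a smooth map $U:\mathcal X\times\Theta\to(0,1)^d$ with the following properties.

- **(P1)** $U_k$ depends on $\theta$ only through $\phi_1,\dots,\phi_k$. It has positive derivative in $\phi_k$, and limits $0$ and $1$ at the ends of the range of $\phi_k$ given $\phi_1,\dots,\phi_{k-1}$.
- **(P2)** For each $\theta$, the map $x\mapsto U(x,\theta)$ is a diffeomorphism onto $(0,1)^d$, and $U(X,\theta)$ is uniform under $\theta$.

The associated fiducial distribution $H_x$ has density

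$$h(x,\theta)=|\det A|\prod_{k=1}^d\frac{\partial U_k}{\partial\phi_k}.\tag{1}$$

The construction of V&M for smooth continuous models is a special case. There $U_k$ is the conditional distribution function of $X_{d-k+1}$ given the preceding coordinates, or its complement. Definition 1 also admits constructions that start from a pivot such as Student's $t$.

Successive integration of (1) shows that $U_k$ is the distribution function of $\phi_k$ given $\phi_1,\dots,\phi_{k-1}$ under $H_x$. Thus $h$ and $A$ determine the pivot, which we denote by $U^A$. It is the transformation of Rosenblatt (1952). By (P2),

$$|\det\partial_xU^A(x,\theta)|=p(x,\theta).\tag{2}$$

**Definition 2.** The family $(H_x)$ is an *overall fiducial distribution* if, for every ordering $A$, it is the fiducial distribution of some step-by-step pivot for $A$. It is *regular* if:

- **(R1)** for each $x$, the functions $p$, $h$ and $\nabla_xh$ are real analytic in $\theta$;
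- **(R2)** $U^A$ and its first derivatives in $(x,\theta)$ are continuous in $(A,x,\theta)$;
- **(R3)** for each compact $K\subset\mathcal X$, the function $\sup_{x\in K}|\nabla_xh|$ is integrable over $\Theta$ and over each affine section of $\Theta$.

Condition (R3) permits differentiation under the integral sign.

Definition 2 asks for more than invariance under permutations of the components. Permutation invariance holds for every product of independent one-parameter models, so it cannot single out a group or a prior. Allowing linear combinations reflects the fact that a contrast may be the parameter of interest. Since $U_1^A$ is uniform, an overall distribution gives an exact confidence distribution for every linear function of $\theta$. It is therefore a joint confidence distribution in the linear sense of Singh et al. (2007).

## 3 Overall fiducial distributions for multidimensional parameters

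**Theorem 1.** *Let $d\ge2$, and suppose that the model has a regular overall fiducial distribution. Then one of the following holds.*

*(a) $\Theta=\mathbb R^d$, and there is a diffeomorphism $T$ of $\mathcal X$ onto $\mathbb R^d$ such that*

$$T(X)=\theta+Z,\qquad h(x,\theta)\propto p(x,\theta).$$

*(b) $\Theta$ is a half-space. In affine coordinates $\theta=(\mu,\sigma)\in\mathbb R^{d-1}\times(0,\infty)$, there is a diffeomorphism $(T,T_0)$ of $\mathcal X$ onto $\mathbb R^{d-1}\times(0,\infty)$ such that*

$$T(X)=\mu+\sigma Z,\qquad T_0(X)=\sigma Z_0,\qquad h(x,\theta)\propto p(x,\theta)/\sigma .$$

*The law of $Z$, or of $(Z,Z_0)$, does not depend on $\theta$.*

*Conversely, in a model of either form the indicated posterior is an overall fiducial distribution, provided its successive conditional distribution functions exist and are smooth for every ordering.*

The error law is otherwise unrestricted, and its components may be dependent. The shape of $\Theta$ is part of the conclusion. For instance, no model indexed by a quadrant, a simplex or a strip has a regular overall fiducial distribution in that parameterization.

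Most of the proof uses (P2) only through (2). Call a family of densities $h(x,\cdot)$ on $\Theta$, indexed by a connected open subset of $\mathbb R^d$, *admissible* if:

- its transformations $U^A$ are smooth and satisfy (P1);
- (2) holds with a positive function $p$ that does not depend on $A$;
- (R1)–(R3) hold.

This weaker notion has the advantage of being preserved by conditioning.

### 3.1 Two parameters

Identify $(a,s)$, where $a\ne0$, with the line $a\cdot\theta=s$. Let $\mathcal L$ be the set of pairs whose line meets $\Theta$, and call the intersection a *chord*. Put

$$u(a,s,x)=H_x\{a\cdot\theta\le s\},\qquad \alpha(a,s,x)=-\frac{\nabla_xu}{u_s},\tag{3}$$

where the subscript $s$ denotes a derivative. The vector $\alpha$ is the gradient, with respect to the data, of the fiducial quantile of $a\cdot\theta$ that is currently at $s$.

**Proposition 1.** *For an admissible family with $d=2$, the function $\alpha$ is linear in $(a,s)$ for every $x$.*

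### 3.2 Any number of parameters

A *homothety* is a map $\theta\mapsto b+\rho\theta$ with $\rho>0$. These maps are triangular in every ordering. Let $\mathcal G$ be the group of translations if $\Theta=\mathbb R^d$, and the group of homotheties preserving $\Theta$ if $\Theta$ is a half-space. In both cases $\mathcal G$ acts simply transitively on $\Theta$.

**Proposition 2.** *For an admissible family with $d\ge2$, the set $\Theta$ is $\mathbb R^d$ or a half-space. For fixed $x_0$ there is a local diffeomorphism $g:\mathcal X\to\mathcal G$ such that $H_x$ is the image of $H_{x_0}$ under $g(x)$.*

## 4 Connections with objective Bayesian inference

### 4.1 The fiducial prior and the sufficiency principle

The priors in Theorem 1 are the right Haar priors. They are also the usual reference priors of these models; see Fernández & Steel (1999) and V&M (Sec. 4.1). Because they are determined by $\Theta$ alone, conditioning on an ancillary cannot change them.

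**Corollary 1.** *Let $d\ge2$, and let $(X,C)$ be sufficient with $C$ ancillary. Suppose that each conditional model of $X$ given $C$ has a regular overall fiducial distribution. Then this distribution is the posterior given all the data, for the prior $1$ if $\Theta=\mathbb R^d$ and the prior $1/\sigma$ if $\Theta$ is a half-space. In particular, it is the same for every such choice of $(X,C)$, and it depends on the data only through the likelihood.*

Definition 2 refers to a given parameterization, and one might hope to satisfy it by a nonlinear change of parameter. The next result gives an obstruction that no such change can remove.

**Corollary 2.** *In the setting of Corollary 1, suppose that the Fisher information is finite and positive definite. Then the Fisher metric is complete and has constant nonpositive sectional curvature.*

### 4.2 Exponential families

The following is the multidimensional counterpart of Lindley's list.

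**Theorem 2.** *Let $X$ follow a continuous NEF on $\mathbb R^d$, $d\ge2$, whose natural parameter ranges over an open set. Suppose that it has a regular overall fiducial distribution in some smooth parameterization with convex range. Then, up to an affine transformation of $X$, it is one of the following.*

1. *The components are independent, each being normal with known variance or gamma with known shape.*
2. *$X=(|Y|^2+V,\,Y)$, where $Y\sim \mathrm N_{d-1}(\mu,\sigma^2I)$ and $V\sim\sigma^2\chi^2_\nu$ are independent, with $\nu>0$ known.*
3. *$X=(V,Y)$, where $V$ is gamma with known shape $\nu$ and mean $\sigma^{-2}$, and $Y\mid V\sim\mathrm N_{d-1}(\mu V,VI)$.*

*Each of these families has an overall fiducial distribution: the first for the normal means and the logarithms of the gamma scales, the other two for $(\mu,\sigma)$.*

The second family is the normal linear model in canonical form. The third is the gamma/normal family with simple quadratic variance function (Casalis, 1996), one of the conditionally reducible families treated by V&M.

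## 5 Further examples

### 5.1 The normal linear model

For the second family in Theorem 2, with observed values $y$ and $v$,

$$h\propto\sigma^{-\nu-d}\exp\{-(v+|\mu-y|^2)/(2\sigma^2)\}.$$

Extend $h$ by zero outside $\Theta$. Then $h$ and its derivatives in the data are continuous and $O(|\theta|^{-\nu-d})$, locally uniformly in the data. By equivariance, the $\theta$-derivatives of $U^A$ are combinations of its derivatives in the data. Dominated convergence now shows that the overall distribution is regular. One may start from $\sigma$, from a regression coefficient or from a quantile $\mu_1+c\sigma$, and the joint distribution is always the same.

### 5.2 Two gamma rates

For two independent gamma variables with known shapes, the product of the two fiducial distributions does not depend on which rate comes first. It is not a regular overall distribution for the rates, since these range over a quadrant. It is one for the logarithms of the rates.

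### 5.3 Models for which no parameterization works

*Behrens–Fisher.* For two normal samples with unknown means and variances, the Fisher metric is a product of two hyperbolic planes. It has both zero and negative sectional curvatures.

*Normal covariance matrix.* For a centred normal vector of dimension at least two, the Fisher metric again has both zero and negative sectional curvatures (Skovgaard, 1984).

*Gamma with unknown shape and scale.* With shape $\nu$ and mean $m$, the metric is

$$\{\Psi'(\nu)-1/\nu\}\,d\nu^2+\nu\,(d\log m)^2,$$

where $\Psi$ is the digamma function. Its curvature tends to $-1/4$ as $\nu\to0$ and to $-1/2$ as $\nu\to\infty$.

By Corollary 2, none of these models has a regular overall fiducial distribution in any parameterization with convex range.

## 6 Conclusions and final remarks

For regular continuous models with at least two parameters, a fiducial distribution that is free of the linear ordering must be the right Haar posterior of a location or location-scale model. This explains the agreement that V&M observed in those models. It also supports their use of an importance ordering, since in all other models no regular step-by-step distribution serves every linear ordering.

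We have not treated discrete models or supports that depend on the parameter. Analyticity is used to pass from local to global identities, and we do not know whether smoothness would suffice. Finally, the proof uses the joint uniformity of each pivot. It does not characterize the distributions for which only the linear marginals are required to be exact.

## Appendix

### A1: Useful results

We use two classical facts.

- **(F1)** A diffeomorphism of a connected open subset of $\mathbb R^d$, $d\ge2$, that takes segments into lines is projective. That is, it has the form $\tilde\xi/l$, where $l$ and the components of $\tilde\xi$ form a basis of the affine functions. This is the local Möbius–von Staudt theorem; see Shiffman (1995).
- **(F2)** A holomorphic function on a bidisc that is rational in each variable separately is rational (Bochner & Martin, 1948, Ch. IX).

In Lemmas 1 and 2 the family is admissible and $d=2$. Write $v\wedge w=v_1w_2-v_2w_1$ and $e=a^\perp=(-a_2,a_1)$. Suppressing $x$, put

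$$f=\nabla_xh,\qquad \xi=f/h,\qquad \omega=\nabla_\theta p/h,\qquad c=\alpha\wedge\alpha_s .$$

For the ordering with rows $a$ and $e$, (2) and (R2) give $\nabla_xU_1\wedge\nabla_xU_2=\pm p$ with a constant sign. We orient $\mathcal X$ so that the sign is positive.

**Lemma 1.**

*(a) The function $\alpha$ is continuous, odd, homogeneous of degree one and nowhere zero on $\mathcal L$, and*

$$u_s\,\alpha=-\int_{a\cdot\theta\le s}f\,d\theta.\tag{4}$$

*(b) The function $p$ tends to zero at both ends of every chord, and along the chord*

$$\omega(\theta)\cdot e+\alpha(a,s)\wedge\xi(\theta)+c(a,s)=0.\tag{5}$$

*(c) The image under $\xi$ of a nonempty open set is not contained in a line.*

*(d) If $\alpha$ is rational, then for a dense set of lines $(a_1,1,s)\in\mathcal L$ there is a point $\theta$ of the chord with*

$$\alpha\wedge\alpha_{a_1}+\theta_1c<0.\tag{6}$$

*Proof.* (a) Continuity follows from (R2), oddness and homogeneity from (3), and (4) from (R3). The vector $\nabla_xu$ is a row of an invertible matrix, so it is not zero.

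(b) Let $|a|=1$ and $t=e\cdot\theta$. Integrating along the chord, we have $u_s=\int h\,dt$ and $u_sU_2=\int^th$. From $\nabla_xu_s=-(u_s\alpha)_s$ we get $\alpha\wedge\nabla_xu_s=-u_sc$. Hence

$$p=-u_s\,\alpha\wedge\nabla_xU_2=-\int^t(\alpha\wedge f+ch).$$

The integral over the whole chord vanishes, because $\int f\,dt=\nabla_xu_s$. This gives the limits, and differentiation gives (5).

(c) Otherwise $v\cdot\xi$ is constant on $\Theta$ for some $v\ne0$, by analyticity. The constant is zero because $\int f\,d\theta=0$. Then (R3) gives $(\partial_xU)v=0$, contradicting (2).

(d) We rotate the line about one of its points, as in Dupin's theorem on floating bodies. Fix $\theta_0\in\Theta$ and put

$$a=(\cos\zeta,\sin\zeta),\qquad t_0=e\cdot\theta_0,\qquad \beta(\zeta)=\alpha(a,a\cdot\theta_0).$$

Let $\Gamma(\zeta)$ be the integral in (4) with $s=a\cdot\theta_0$. Polar coordinates show that, for almost every $\zeta$, the function $|t-t_0|(h+|f|)$ is integrable on the chord and $\Gamma'=-\int(t-t_0)f\,dt$. Differentiating $\beta\wedge\Gamma=0$ gives

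$$u_s\,\beta\wedge\beta'=\beta\wedge\int(t-t_0)f\,dt.$$

By (b) and integration by parts,

$$0<\int p\,dt=\int(t-t_0)(\alpha\wedge f+ch)\,dt=\int\{\beta\wedge\beta'+(t-t_0)c\}\,h\,dt .$$

When the line is written as $(a_1,1,s)$, with $a_1=\cot\zeta$, the expression in braces becomes $-\alpha\wedge\alpha_{a_1}-\theta_1c$. It must be positive somewhere on the chord. ⋄

**Lemma 2.** *For every $x$ outside a meagre set, every nonzero $a\in\mathbb Q^2$ and $j=1,2$, we have $\liminf|\alpha_j|/(1+s^2)=0$ at both ends of the interval $a\cdot\Theta$.*

*Proof.* Fix $a$, $j$ and one end, and let $J_n$ be intervals shrinking to that end. The set of $x$ such that $|\alpha_j|\ge(1+s^2)/n$ throughout $J_n$ is closed. It suffices to show that it contains no ball.

On such a ball $\alpha_j$ would have constant sign for $s\in J_n$. A quantile $s(x)$ of fixed level satisfies $\partial s/\partial x_j=\alpha_j(a,s,x)$. Start at the centre of the ball with a quantile close to the end, and move $x_j$ so as to push the quantile towards that end. Since $\int ds/(1+s^2)$ converges, a sufficiently extreme quantile reaches the end before $x$ leaves the ball. This is impossible, because quantiles lie in the open interval $a\cdot\Theta$. ⋄

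**Lemma 3.** *Suppose that in an admissible family, of any dimension, each $H_x$ is the image of $H_{x_0}$ under a homothety $g(x)$. Then the conclusion of Proposition 2 holds.*

*Proof.* The marginal quartiles of $H_x$ determine $g(x)$, so $g$ is smooth. Each $g(x)$ preserves $\Theta$, and

$$U^A(x,\theta)=U^A(x_0,g(x)^{-1}\theta).\tag{7}$$

By (2), the map $x\mapsto g(x)^{-1}\theta=b(x)+\rho(x)\theta$ is a local diffeomorphism for each $\theta$.

If $\Theta=\mathbb R^d$, then $db+\theta\,d\rho$ is invertible for all $\theta$. This forces $d\rho=0$, so $g(x)$ is a translation.

Otherwise, the homotheties preserving $\Theta$ form a group of dimension at least $d$, whose translations have dimension at least $d-1$. Hence $\Theta=\mathbb R^{d-1}\times J$ in suitable coordinates. The proper interval $J$ is preserved by a nontrivial dilation, so it is a half-line. ⋄

### A2: Proofs

*Proof of Proposition 1.* If $\Theta$ contains a line, choose coordinates so that $\Theta=\mathbb R\times J$ for an interval $J$. By continuity it is enough to consider a fixed $x$ outside the meagre set of Lemma 2. Orientation-preserving affine changes of $\theta$ and of $x$ preserve admissibility, and we make them freely. Subscripts $e$ denote derivatives in $\theta$ in the direction $e$.

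**Case I: $\xi_e\wedge\xi_{ee}=0$ for all $\theta$ and $e$.**

Here $\xi$ takes chords into lines. If its rank were at most one, the image of a suitable open set would be the image of a segment, contrary to Lemma 1(c). By (F1) and analyticity, $\xi=\tilde\xi/l$ on $\Theta$, and we may take $l>0$ there.

Put $\tilde\omega=l\omega$. By (5), $\tilde\omega\cdot e$ is affine along each chord of direction $e$. Thus

$$\partial_{11}\tilde\omega_1=\partial_{22}\tilde\omega_2=2\partial_{12}\tilde\omega_1+\partial_{11}\tilde\omega_2=\partial_{22}\tilde\omega_1+2\partial_{12}\tilde\omega_2=0 .$$

These equations make all third derivatives vanish. They also show that the quadratic part of $\tilde\omega$ is a linear form times $\theta^\perp$.

Along a chord, the derivative of $p$ has the sign of an affine function. By Lemma 1(b), that function is strictly decreasing and has a zero in the chord. The sets $\{p>\varepsilon\}$ are therefore convex, and every ray from one of their points leaves them at a point of $\Theta$. So they have compact closure in $\Theta$, and $p$ attains its maximum, say at the origin.

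The linear part of $\tilde\omega$ is then symmetric, being proportional to the Hessian of $p$, and negative definite. We normalize it to $-\theta$. For a suitable vector $w$ this gives

$$\nabla p=\frac hl\,|\theta|^3\,\nabla N,\qquad N(\theta)=\frac{1+w\cdot\theta}{|\theta|}.$$

Along each ray from the origin, $N$ decreases to a limit at the end of $\Theta$. This limit depends continuously on the direction, because the gauge of $\Theta$ is continuous. Let $N_0\ge|w|$ be its maximum. On $\{N>N_0\}$ the level sets of $N$ are ellipses, so $p$ is a function of $N$ there. Following a maximizing ray shows that this function tends to zero at $N_0$. Since $p>0$ on $\Theta$, we obtain $\Theta=\{N>N_0\}$, the origin included.

Suppose that $N_0>0$. Then $\Theta$ is bounded by an ellipse or a parabola. Choose a boundary point at which $l\ne0$, and let $a$ be the inner unit normal there. Differentiating (5) along the chords gives $\alpha\wedge\xi_e=-\omega_e\cdot e$. At the chosen point

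$$\omega_e\cdot e=|\theta|^3N_{ee}/l\ne0,$$

because the conic has nonzero curvature. Hence $|\alpha|$ is bounded away from zero on the chords that cut off small caps $\{a\cdot\theta\le s\}$. Since $\xi$ is bounded on these caps, (4) gives $u_s\le Cu$ for a constant $C$. This is incompatible with $u$ being positive and tending to zero at a finite endpoint.

Thus $N_0=0$, $w=0$ and $\Theta=\mathbb R^2$. Then $l$ is constant, and $p$ and $h$ are rotation invariant. The affine map $\xi$ has mean zero under $h$, so $\xi=L\theta$ with $L$ invertible. For $|a|=1$, (4) gives $\alpha=\rho(s)La$ for a scalar function $\rho$. So $c=0$, and (5) becomes $\rho(s)\det L=1/l$. Therefore $\alpha$ is linear.

**Case II: $\xi_e\wedge\xi_{ee}$ does not vanish identically.**

*Step 1: rationality.* Differentiating (5) twice along the chord and solving for $\alpha$ gives

$$(\xi_e\wedge\xi_{ee})\,\alpha(a,a\cdot\theta)=(\omega_e\cdot e)\,\xi_{ee}-(\omega_{ee}\cdot e)\,\xi_e .\tag{8}$$

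Call the set of lines $(a,a\cdot\theta)$, with $a$ real or complex, the *pencil* of $\theta$. On a generic pencil, $\alpha$ is a quartic form in $a$ divided by a cubic form.

Take $(\theta,e)$ with $\xi_e\wedge\xi_{ee}\ne0$, and two parallel transversals close to $\theta$. Describe the nearby lines by their crossing points $y_1,y_2$, normalizing $(a,s)$ to be affine in $(y_1,y_2)$. Applying (8) at each crossing point shows that $\alpha$ extends holomorphically to a bidisc and is rational in each variable separately. By (F2), locally

$$\alpha=M/\Delta .$$

Here $M=(M_1,M_2)$ and $\Delta$ are real forms in $(a,s)$ of degrees $k+1$ and $k$, and no factor is common to all three. Substitute into (8) and clear denominators. Analyticity extends the resulting identity to all $\theta$ and $a$, and continuity then gives $\Delta\alpha=M$ on all of $\mathcal L$.

The three forms have finitely many common zeros in the complex projective plane, and a generic pencil avoids them. On such a pencil $\Delta$ divides the cubic form in (8), so $k\le3$. It has no real zero there, because $\Delta\alpha=M$. Hence $k=0$ or $k=2$.

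If $k=0$, then $\alpha$ is linear. We assume from now on that $k=2$ and derive a contradiction. The form $\Delta$ is irreducible over $\mathbb R$, since a real linear factor would have a real zero on every pencil.

*Step 2: three algebraic facts.* First, $M\wedge M_s=\Delta^2c$ is divisible by $\Delta$ on every pencil, by (5). So it shares infinitely many complex zeros with $\Delta$, and $M\wedge M_s=\Delta R$ for a cubic form $R$. On the pencil of $\theta$, equation (5) becomes

$$\Delta\,\omega(\theta)\cdot e+M\wedge\xi(\theta)+R=0.\tag{9}$$

Second, $M_1$ and $M_2$ are coprime. Indeed, a common irreducible factor would divide $R$. By (9) it would divide the nonzero linear form $\omega(\theta)\cdot e$ on a generic pencil. It would then be linear, and $\alpha$ would have a real zero on that pencil, contrary to Lemma 1(a). In particular, $M$ has finitely many projective zeros.

Third,

$$M_1,\ M_2,\ R\ \text{ are linearly independent over }\mathbb R\text{ modulo }\Delta.\tag{10}$$

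Suppose instead that $M\wedge v+v_0R$ vanishes on the conic $\Delta=0$, for some real $(v,v_0)\ne0$. Take a generic $\theta$ such that $(\xi(\theta),1)$ is not proportional to $(v,v_0)$, and a zero $\ell$ of $\Delta$ on its pencil. The line $\ell$ is not real, so $\theta$ is its only real point. Passing from a line to its real point identifies a neighbourhood of $\ell$ on the conic with a neighbourhood of $\theta$.

On this neighbourhood the nonzero vector $(M,R)$ satisfies two independent real linear equations, one of them being (9). It is therefore proportional to a real vector. A holomorphic map into the complex projective plane that takes only real values is locally constant. So (9) confines $\xi$ to a fixed line near $\theta$, contrary to Lemma 1(c).

*Step 3: the shape of $\Theta$.* Let $a\in\mathbb Q^2$ be nonzero. Since $\alpha(a,\cdot)$ is rational, Lemma 2 shows that

$$\alpha\to0\ \text{ at finite ends of }a\cdot\Theta,\qquad \alpha=O(|s|)\ \text{ at infinite ends.}\tag{11}$$

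A finite end gives a zero of $M$. Hence $a\cdot\Theta=\mathbb R$ for all but finitely many rational directions. The vectors $a$ for which $a\cdot\Theta$ is bounded above form a convex cone, which must therefore lie in a line. So $\Theta=\mathbb R\times J$ is a plane, a half-plane or a strip, and every line with $a_1\ne0$ meets it.

Real zeros of $\Delta$ with $a_1\ne0$ are zeros of $M$, so there are finitely many. Thus $\Delta$ is semidefinite, and we take $\Delta\ge0$. Its degree $m$ in $s$ is $0$ or $2$, and (11) gives $\deg_sM\le m+1$.

*Step 4: there is a real $a^*\ne0$ with $R(a^*,\cdot)\equiv0$.*

Suppose that $J\ne\mathbb R$, and put $a^*=(0,1)$. Take $s\notin\bar J$ with $\Delta(a^*,s)\ne0$. In (6) we have $\theta_1=(s-\theta_2)/a_1$, where $s-\theta_2$ has fixed sign and is bounded away from zero. Letting $a_1\to0$ from both sides gives $R(a^*,s)=0$. So $R(a^*,\cdot)\equiv0$.

Suppose now that $\Theta=\mathbb R^2$. Then $\deg_sM<3$. For otherwise $m=2$, and $\alpha$ would extend to a continuous odd map from the unit sphere of $\mathbb R^3$ into $\mathbb R^2\setminus\{0\}$, contradicting the Borsuk–Ulam theorem. It follows that $\deg_s(M\wedge M_s)\le m$. So $R$ is a cubic form in $a$ alone, and it has a real zero $a^*$. Rotate the plane so that $a^*=(0,1)$.

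*Step 5: a normal form.* Since $c(a^*,\cdot)=0$, the nonzero vector $\alpha(a^*,s)$ has constant direction for $s\in J$. Rotate the coordinates of $x$ so that it equals $(0,\gamma(s))$ with $\gamma>0$. On horizontal lines, (5) reads

$$f_1=-\partial_1\{p/\gamma(\theta_2)\}.$$

By (4), Fubini's theorem and Lemma 1(b), for $a=(1,a_2)$ we get

$$u_s\alpha_1=\int_J\frac{p(s-a_2y,\,y)}{\gamma(y)}\,dy>0 .$$

As $M_1(a^*,\cdot)=0$, we can write $M_1=a_1P$. The quadratic form $P=\Delta\alpha_1/a_1$ is nonnegative and has finitely many real zeros with $a_1\neq0$. Also $R=a_1S$, where

$$P\,\partial_sM_2-P_sM_2=\Delta S.\tag{12}$$

By (10), the quadratic forms $P$, $S$ and $\Delta$ are linearly independent.

If $P_s=0$, then $\Delta$ divides $P$ or $\partial_sM_2$, and either alternative contradicts this independence. So $P$ has degree two in $s$, and $m=2$. Rescaling $x_1$ and translating $\theta$, we arrange that

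$$P=s^2+Q,\qquad \Delta=s^2+2Bs+E,\qquad M_2=(\lambda s+b)P+r_1s+r_2 .$$

Here $\lambda$ is a constant and the other coefficients are forms in $a$. They satisfy $Q\ge0$, $Q\not\equiv0$ and $E\ge B^2$. Equation (12) becomes

$$\Delta S=\lambda P^2-r_1s^2-2r_2s+r_1Q .$$

If $\lambda=0$, then for real $a$ the right side either vanishes or has only real roots in $s$. But $\Delta(a,\cdot)$ has nonreal roots for generic $a$. Hence $S=0$, which is excluded. So $\lambda\ne0$ and $\deg_sM=3$. By Step 4, $\Theta$ is a half-plane or a strip.

Comparing coefficients gives, for a quadratic form $F$ in $a$,

$$S=\lambda(s^2-2Bs+F),\qquad r_2=\lambda B(E-F),\qquad (E+Q)(F+Q)=4Q(Q+B^2).\tag{13}$$

The form $Q$ is irreducible or a square. If $B\equiv0$, the last identity therefore makes $E$ and $F$ multiples of $Q$, and $P,S,\Delta$ are dependent. So $B\not\equiv0$.

*Step 6: the half-plane is impossible.* Take a generic real $a$, with its sign chosen so that $e$ points into the half-plane. Let $z,\bar z$ be the nonreal roots of $\Delta(a,\cdot)$.

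The nonzero vector $M(a,z)$ is not proportional to a real vector $v$. Otherwise, since $M\wedge M_s$ vanishes at $z$, the cubic $M(a,\cdot)\wedge v$ would have double roots at $z$ and $\bar z$, and would vanish identically. That cannot happen, as $M_1$ and $M_2$ have degrees two and three in $s$.

As $t\to\infty$, a zero of $\Delta$ on the pencil of $\theta+te$ tends to $(a,z)$. The real and imaginary parts of (9) at this zero form a linear system for $\xi(\theta+te)$, and the limiting system is nonsingular. So $\xi(\theta+te)$ tends to a vector $\xi^\infty$ that does not depend on $\theta$, and $\Delta(a,\cdot)$ divides $M\wedge\xi^\infty+R$.

The quotient is affine in $s$, with slope $-\lambda\xi_1^\infty$. By (9) it is the limit of $-\omega\cdot e$ along the line $(a,s)$. This limit is nonnegative for every real $s$, because the positive function $p$ tends to zero along the line. Hence $\xi^\infty_1=0$, and $\xi_2^\infty P+S$ is a constant multiple of $\Delta(a,\cdot)$.

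Since $B(a)\ne0$, the coefficients of $s$ and $s^2$ show that the multiple is $-\lambda$ and that $\xi_2^\infty=-2\lambda$. Thus $S+\lambda\Delta=2\lambda P$ for generic $a$, and so identically. This contradicts independence.

*Step 7: the strip is impossible.* Let $J=(s_1,s_2)$. By (11),

$$M_2(a^*,s)=\lambda(s-s_1)(s-s_2)(s-s_3)$$

for a real $s_3$. This equals $\Delta\gamma\ge0$ on $J$, so $\lambda(y-s_3)<0$ for $y\in J$.

Put $\tau(s)=M_2(a^*,s)/P(a^*,s)$. As $a_1\to0$, at points where $\Delta(a^*,s)\neq0$,

$$\alpha\wedge\alpha_{a_1}\to-PM_2/\Delta^2,\qquad c/a_1\to S/\Delta .$$

We use (6), (12), continuity and the compactness of $\bar J$. They show that for every $s$ with $P(a^*,s)\ne0$ there is $y\in\bar J$ such that

$$\tau(s)+(y-s)\,\tau'(s)\ge0 .\tag{14}$$

Suppose that $P(a^*,s_3)\ne0$. If $s_3\notin\bar J$, then at $s=s_3$ the left side of (14) has the sign of $\lambda(y-s_3)$, which is negative. If $s_3$ is an endpoint of $J$, then $\tau(s)\sim\kappa(s-s_3)^2$ with $\kappa>0$. For $s$ just outside $J$, the left side of (14) is then at most $\tau(s)+(s_3-s)\tau'(s)<0$. Both cases are impossible.

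It remains that $P(a^*,s_3)=0$. Then $s_3=0$ and $Q(a^*)=r_2(a^*)=0$. At $a^*$, (13) gives $B(E-F)=0$ and $EF=0$. With $E\ge B^2$, these force $B(a^*)=0$. So $4Q(Q+B^2)$ is a nonzero multiple of $a_1^4$, and (13) gives $E(a^*)=F(a^*)=0$.

Thus $P=\Delta=S/\lambda=s^2$ at $a^*$. By (12), the function $\gamma=\tau$ has constant derivative $\lambda\neq0$. It cannot tend to zero at both ends of $J$, contrary to (11).

This excludes $k=2$ and completes the proof. ⋄

*Proof of Proposition 2.* By Lemma 3 it suffices to show that the distributions $H_x$ are homothetic images of one another.

Let $d=2$, and let $x(r)$ be a smooth path. By Proposition 1, every quantile of $a\cdot\theta$ satisfies $ds/dr=a\cdot b(r)+\lambda(r)s$, with continuous coefficients $b$ and $\lambda$ that do not depend on $a$. The flow $g_r$ of $d\theta/dr=b(r)+\lambda(r)\theta$ consists of homotheties. The image of $H_{x(0)}$ under $g_r$ has the same linear marginals as $H_{x(r)}$, so the two coincide by the Cramér–Wold theorem.

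Now let $d\ge3$, and assume the result in dimension $d-1$. Fix $x$ and a hyperplane $\Pi=\{a\cdot\theta=s\}$ meeting $\Theta$. Consider the orderings with first row $a$. For $\theta\in\Pi$ they share the same $U_1$, which is a function of the data alone with nonzero gradient. Let $\mathcal X'$ be a coordinate ball around $x$ in a level hypersurface of this function.

The conditional distributions on $\Pi\cap\Theta$, indexed by $\mathcal X'$, have the transformations $(U_2,\dots,U_d)$. By (2), the absolute Jacobian of these on $\mathcal X'$ is $p$ times a positive function of the data, whatever the remaining rows of $A$. Conditions (P1) and (R1)–(R3) are inherited. So the conditional family is admissible.

By induction, every hyperplane section of $\Theta$ is the whole hyperplane or half of it. Hence $\Theta$ has no bounded chord. Its complement is then convex, so $\Theta$ is $\mathbb R^d$ or a half-space.

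Let $\mathfrak g$ be the $d$-dimensional space of vector fields $W(\theta)=b+\lambda\theta$ that generate $\mathcal G$. At each $\theta\in\Theta$, the map $W\mapsto W(\theta)$ is an isomorphism onto $\mathbb R^d$. A field is tangent to a hyperplane as soon as it is tangent at one point, and the fields tangent to $\Pi$ generate the group of $\Pi\cap\Theta$. Put

$$\xi=\nabla_x\log h,\qquad \psi_W=W\cdot\nabla_\theta\log h .$$

Differentiating the induction hypothesis gives the following statement.

$$\text{If }W\text{ is tangent to }\Pi,\text{ then }v\cdot\xi+\psi_W\text{ is constant on }\Pi\cap\Theta\text{ for some }v.\tag{15}$$

We claim that for each $W$ there is a $v$ making $v\cdot\xi+\psi_W$ constant on all of $\Theta$. By linearity it is enough to prove this for an open set of $W$. Let $D\xi$ be the Jacobian matrix in $\theta$. There are three cases.

(i) *At some $\theta$, the matrix $D\xi$ is invertible and $\xi_e,\xi_{ee}$ are independent for some $e$.* This then holds for an open set of $e$. Take $W(\theta)=e$, and choose $v_0$ so that $\chi=v_0\cdot\xi+\psi_W$ has zero gradient at $\theta$. Put $n=(D\xi)^{-1}\xi_{ee}$, which is not parallel to $e$.

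For a hyperplane through $\theta$ with normal $a\perp e$, the vector in (15) must have the form $v=v_0+\rho\,(D\xi)^{-\top}a$. The second derivative in the direction $e$ gives

$$\chi_{ee}(\theta)+\rho\,a\cdot n=0.$$

As $d\ge3$, we can first take $a$ orthogonal to both $e$ and $n$, which shows that $\chi_{ee}(\theta)=0$. Then $\rho=0$ whenever $a\cdot n\ne0$. So $\chi$ is constant on a family of hyperplanes through $\theta$ whose union is dense, and hence on $\Theta$.

(ii) *The matrix $D\xi$ is invertible somewhere, but (i) fails.* By (F1) and analyticity, $\xi=\tilde\xi/l$. As $d\ge3$, every chord lies in a hyperplane to which $W$ is tangent. By (15), $l\psi_W$ is affine on every chord, and so is affine. It is therefore a linear combination of $l$ and the components of $\tilde\xi$.

(iii) *The matrix $D\xi$ is singular everywhere.* Near a point $\theta$ of maximal rank, choose a smooth nonvanishing field $n$ in its kernel. At each point, apply (15) to a hyperplane tangent to both $W$ and $n$. This shows that $\psi_W$, like $\xi$, is constant along the integral curves of $n$.

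If $W(\theta)$ is not parallel to $n(\theta)$, apply (15) to a hyperplane through $\theta$ that is tangent to $W$ and transversal to $n$. The resulting function is constant near $\theta$, and hence on $\Theta$. This proves the claim.

If $\psi_W$ is constant, the flow of $W$ preserves the probability distribution $H_x$, so $W=0$. Modulo constants, the functions $\psi_W$ thus span a space of dimension $d$. By the claim, this is also the span of the components of $\xi$. So for each $(x,v)$ there is a unique $W\in\mathfrak g$, depending continuously on $(x,v)$, such that $v\cdot\xi+\psi_W$ is constant.

Along a path $x(r)$, let $g_r\in\mathcal G$ be the flow of the fields corresponding to $v=x'(r)$. Then $h(x(r),g_r\theta)/h(x(0),\theta)$ does not depend on $\theta$. Since both distributions have mass one, $H_{x(r)}$ is the image of $H_{x(0)}$ under $g_r$. ⋄

*Proof of Theorem 1.* By (P2), $\mathcal X$ is connected and the family is admissible. Apply Proposition 2, and put $h_0=h(x_0,\cdot)$. By (7) and (P2), the map $x\mapsto g(x)^{-1}\theta$ is a diffeomorphism onto $\Theta$, and $g(X)^{-1}\theta$ has density $h_0$ under $\theta$. So $g$ is a diffeomorphism onto $\mathcal G$.

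If $\Theta=\mathbb R^d$, write $g(x)\theta=T(x)+\theta$. Then $\theta-T(X)$ has density $h_0$, which gives (a).

For a half-space, write $g(x)(\mu,\sigma)=(T+T_0\mu,\,T_0\sigma)$. Then $\big((\mu-T)/T_0,\ \sigma/T_0\big)$ has density $h_0$, which gives the model in (b). Moreover,

$$h=T_0^{-d}\,h_0\big((\mu-T)/T_0,\ \sigma/T_0\big),$$

while the sampling density of $(T,T_0)$ is $h\sigma/T_0$. Hence $h\propto p/\sigma$.

Conversely, in either model the posterior is the image under $g(x)$ of the fixed law of $g(X)^{-1}\theta$. Homotheties are increasing and triangular in every ordering, so (7) holds. This gives (P1) and (P2). ⋄

*Proof of Corollaries 1 and 2.* Apply Theorem 1 to each conditional model. The conditional likelihood is proportional to the full likelihood, and $\Theta$ determines $\sigma$ up to a constant factor. This proves Corollary 1.

Each conditional information matrix is constant in case (a), and is a constant matrix divided by $\sigma^2$ in case (b). Averaging over the ancillary preserves these forms. After a linear change of coordinates, the first is the Euclidean metric and the second is a multiple of the hyperbolic metric of the half-space. ⋄

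*Proof of Theorem 2.* We use the infinitesimal description of homogeneous Hessian domains that goes back to Vinberg; see Shima (2007).

By Theorem 1, $\mathcal G$ acts on $\mathcal X$ and carries the law with parameter $\theta$ to the law with parameter $g\theta$. Log-likelihood ratios are preserved, and together with the constants they span the affine functions of $x$. So the action is affine. It is simply transitive on the mean domain, and it transports the covariance matrix.

Normalize one member of the family to have mean $0$ and covariance $I$. The generators of the action are then fields $m\mapsto y+L_ym$, with $L_y$ linear in $y\in\mathbb R^d$. The commutation relations of $\mathcal G$ give a unit vector $n$ and a constant $\kappa$, zero for translations, such that

$$L_yz-L_zy=\kappa\{(n\cdot y)z-(n\cdot z)y\},\qquad [L_y,L_z]=\kappa\{(n\cdot y)L_z-(n\cdot z)L_y\}.$$

The derivative at $0$ of the variance function in the direction $y$ is $L_y+L_y^\top$. It is also the symmetric third cumulant contracted with $y$. So the skew parts of the $L_y$ satisfy the first relation by themselves. That relation determines them, because a three-index tensor symmetric in one pair of indices and skew in another vanishes. The solution is

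$$L_y-L_y^\top=2\kappa\,(ny^\top-yn^\top).\tag{16}$$

Suppose that $\kappa=0$. The $L_y$ are symmetric and commute, so they are diagonal in a common orthonormal basis $(e_i)$. The relation $L_yz=L_zy$ gives $L_{e_i}=c_ie_ie_i^\top$. The variance function is then $\mathrm{diag}\{(1+c_im_i)^2\}$, which identifies the first family.

Suppose that $\kappa\ne0$. By (16), $L_n$ is symmetric. Take an orthonormal eigenbasis, with eigenvalues $\lambda_i$. For $y\perp n$ we have

$$[L_n,L_y]=\kappa L_y,\qquad L_yn=L_ny-\kappa y.\tag{17}$$

So $(L_y)_{ij}=0$ unless $\lambda_i-\lambda_j=\kappa$, and in that case (16) gives $(L_y)_{ij}=2\kappa(n_iy_j-y_in_j)$. Equation (16) also shows that $n_i\ne0$ implies $\lambda_j=\lambda_i\pm\kappa$ for all $j\ne i$.

If two coordinates of $n$ were nonzero, we would thus have $d=2$ and, say, $\lambda_1=\lambda_2+\kappa$. The second equation in (17), with $y=n^\perp$, would give both $\lambda_2=\kappa$ and $\lambda_2=-2\kappa$. So we may take $n=e_1$. Now (17) leaves two possibilities, each holding for all $j\ge2$:

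$$L_n=\kappa\,\mathrm{diag}(2,1,\dots,1),\quad L_{e_j}=2\kappa\,e_1e_j^\top,$$

or

$$L_n=-\kappa\,\mathrm{diag}(2,1,\dots,1),\quad L_{e_j}=-2\kappa\,e_je_1^\top .$$

Put $Y=(X_2,\dots,X_d)$. In the second case put $V=1-2\kappa X_1$. The action is

$$(V,Y)\mapsto(V/\sigma^2,\ Y/\sigma+\mu V/\sigma^2).$$

The base mean is $(1,0)$ and the base covariance is $\mathrm{diag}(4\kappa^2,I)$. These data determine the variance function, and they are those of the third family with $\nu=1/(4\kappa^2)$.

In the first case put $N=1/(2\kappa^2)$ and $X_0=N+X_1/\kappa$. The action is

$$(X_0,Y)\mapsto(\sigma^2X_0+2\sigma\mu\cdot Y+|\mu|^2,\ \sigma Y+\mu).$$

The base mean is $(N,0)$ and the base covariance is $\mathrm{diag}(2N,I)$. The resulting variance function integrates to

$$\mathrm E\,e^{-tX_0+\eta\cdot Y}=(1+2t)^{-N/2}\exp\{|\eta|^2/(2+4t)\}.$$

So $Y$ is standard normal, and $V=X_0-|Y|^2$ is independent of $Y$ with Laplace transform $(1+2t)^{-\nu/2}$, where $\nu=N-d+1$. The variance $2\nu$ of $V$ is positive because $X$ has a density. This is the second family.

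Conversely, the first family is a location model after taking logarithms of the gamma components. The other two have the form in Theorem 1(b), with $(T,T_0)=(Y,V^{1/2})$ and $(T,T_0)=(Y/V,V^{-1/2})$ respectively. In each case all derivatives of the posterior density in the data are locally dominated on every affine section. Together with (7), this gives the smoothness required by the converse part of Theorem 1. ⋄
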